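# Gap Inequalities and Compact Formulations for Arbitrary Sets of Cuts

Claude

*Autonomous unpublished manuscript*

Let $X$ be an arbitrary set of $N$ cuts of the complete graph on $n$ nodes. We prove that every linear program that is valid for $X$ and implies the gap inequalities of Laurent and Poljak has size at least $N/n^{O(1)}$, and that every such semidefinite program has size $\Omega(N^{1/10}/n^3)$. Auxiliary variables are allowed. Hence the extension complexity of each face of the cut polytope equals its number of vertices, up to a factor polynomial in $n$. Moreover, a family of faces has linear or semidefinite formulations of polynomial size if and only if it has polynomially many vertices. The same holds for the polytope of quadratic programming over any set of 0/1 vectors.

The gap inequalities can nevertheless be imposed approximately. For fixed $\varepsilon>0$, a semidefinite program of size $n^{O(1/\varepsilon)}$ implies all of them after shrinking by a factor $1-\varepsilon$, and the order of this exponent is optimal. For non-negative weights, the max-cut bound given by all gap inequalities has a polynomial-time approximation scheme.

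## 1. Introduction

Let $n\ge2$ and $V:=\{1,\dots,n\}$. We identify a cut of the complete graph on $V$ with a vector $x\in\{\pm1\}^n$ such that $x_n=1$. For a non-empty set $X$ of cuts, put
$$\mathrm{CUT}(X):=\mathrm{Conv}\{xx^{\mathrm T}\mid x\in X\}.$$
The set of all cuts gives the cut polytope $\mathrm{CUT}_n$, and every non-empty face of $\mathrm{CUT}_n$ has the form $\mathrm{CUT}(X)$. The *gap* of a sequence $b\in\mathbb R^n$ is
$$\gamma(b):=\min_{x\in\{\pm1\}^n}|b^{\mathrm T}x|.\tag{1.1}$$
Every matrix $Y\in\mathrm{CUT}_n$ satisfies the *gap inequalities*
$$b^{\mathrm T}Yb\ge\gamma(b)^2\qquad(b\in\mathbb Z^n),\tag{1.2}$$
which were introduced by Laurent and Poljak [11]. Among the symmetric matrices with unit diagonal, let $\mathcal G_n$ consist of those satisfying (1.2), and $\mathcal T_n$ of the positive semidefinite ones. Then $\mathrm{CUT}_n\subseteq\mathcal G_n\subseteq\mathcal T_n$.

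Laurent and Poljak contrasted $\mathcal T_n$, over which one can optimize efficiently, with $\mathcal G_n$, which they expected to be hard. We ask how large a program must be in order to imply (1.2). The program may use auxiliary variables, and it has to be valid only for the cuts in a prescribed set $X$. One could hope that a well-structured $X$, such as a set encoding spanning trees or matchings, would allow a program of polynomial size. We show that this happens only when $X$ itself has polynomial size.

Formulations and their sizes are defined in Section 2. In the next two theorems, $c>0$ is an absolute constant.

**Theorem 1.3.** *Let $X$ be any set of cuts, and let $\mathrm{CUT}(X)\subseteq P\subseteq\mathcal T_n$. Every linear formulation of $P$ has size at least $c\,|X|/n^{338}$.*

**Theorem 1.4.** *Let $X$ be any set of cuts, and let $\mathrm{CUT}(X)\subseteq P\subseteq\mathcal G_n$. Every semidefinite formulation of $P$ has size at least $c\,|X|^{1/10}/n^{3}$.*

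We have not tried to optimize the exponents. Listing the vertices gives a linear formulation of $\mathrm{CUT}(X)$ of size $|X|$, so Theorem 1.3 is sharp up to the polynomial factor, for every $X$. In Theorem 1.4 the gaps are essential, since $\mathcal T_n$ has a semidefinite formulation of size $n$. We obtain the following classification.

**Corollary 1.5.** *For each $n$, let $X_n$ be a set of cuts on $n$ nodes. The following are equivalent:*

(i) *$|X_n|$ is bounded by a polynomial in $n$;*

(ii) *$\mathrm{CUT}(X_n)$ has a linear formulation of polynomial size;*

(iii) *$\mathrm{CUT}(X_n)$ has a semidefinite formulation of polynomial size;*

(iv) *some set between $\mathrm{CUT}(X_n)$ and $\mathcal G_n$ has a semidefinite formulation of polynomial size.*

Indeed, each condition implies the next, and (iv) implies (i) by Theorem 1.4.

The picture changes if a fixed error is tolerated. The identity matrix $I$ is the barycentre of $\mathrm{CUT}_n$. Say that a set $P$ *implies the gap inequalities within $\varepsilon$* if $(1-\varepsilon)P+\varepsilon I\subseteq\mathcal G_n$.

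**Theorem 1.6.** *Let $1\le k\le n$ and $\varepsilon:=1/(k+1)$.*

(i) *There is a set containing $\mathcal G_n$ that implies the gap inequalities within $\varepsilon$ and has a semidefinite formulation of size $n^k2^{O(k^2)}$.*

(ii) *Suppose that $k\ge3$ and $n\ge2k$. If $P\supseteq\mathrm{CUT}_n$ implies the gap inequalities within $\varepsilon$, then every semidefinite formulation of $P$ has size at least $c_k(n/\log n)^{(k-2)/4}$, where $c_k>0$ depends only on $k$.*

Lower bounds for linear formulations go back to Yannakakis [16]. For the whole cut polytope, an exponential bound was proved by Fiorini *et al.* [2]. It was extended to approximations in [1] and improved to $1.5^{n-1}$ by Kaibel and Weltge [7]. Kwan, Sauermann and Zhao [9] constructed polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$. For semidefinite formulations of $\mathrm{CUT}_n$, Lee, Raghavendra and Steurer [12] obtained the first superpolynomial bound. Exponential lower bounds for semidefinite formulations appear in the recent preprints [13, 17].

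These results concern particular polytopes. A bound for the cut polytope can be transferred to a general $X$ through the Sauer–Shelah lemma, but even an exponential bound then guarantees only $|X|^{\Omega(1/\log n)}$. That is too weak for Corollary 1.5. As for $\mathcal G_n$, Galli, Kaparis and Letchford [3] showed that exact separation is possible in doubly exponential time.

Both of our main proofs study the distribution of $b^{\mathrm T}x$, $x\in X$, for a random sequence $b$. Its smoothness comes from a second moment estimate of the kind used by Kaufman [8] for projections of measures. Averaging over level sets to obtain a polynomial of low degree is familiar from communication complexity; see Razborov [14]. Algebraic degree was used to bound semidefinite formulations in [4].

Section 2 collects the tools. Theorems 1.3, 1.4 and 1.6 are proved in Sections 3, 4 and 5, respectively. The argument of Section 4 covers all convex formulations whose dimension and algebraic degree are small. Section 6 gives examples.

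## 2. Preliminaries

*Conventions.* The constants in $O(\cdot)$ are absolute. In proving Theorems 1.3 and 1.4 we may assume that $n$ is large and $|X|\ge2$, by decreasing $c$. The variables $x_{ij}$ of [11] correspond to $(1-Y_{ij})/2$. By homogeneity and continuity, a matrix in $\mathcal G_n$ satisfies (1.2) for all real $b$.

*Formulations.* A *formulation of size $r\ge1$* of a set $P$ is a representation $P=\pi(\mathcal K\cap L)$, where $L$ is an affine subspace and $\pi$ is an affine map. It is *linear* if $\mathcal K=\mathbb R_+^r$, and *semidefinite* if $\mathcal K$ is the cone of positive semidefinite $r\times r$ matrices. The least size of a linear formulation of a polytope is its *extension complexity*. We need one direction of the factorization theorem [4, 16].

**Lemma 2.1.** *Suppose that $P\supseteq\mathrm{CUT}(X)$ has a formulation of size $r$, and let $\mathcal K'$ be the cone of the same type and of size $r+1$. There are $B_x\in\mathcal K'$ $(x\in X)$ such that, for every affine function $g\ge0$ on $P$, some $A\in\mathcal K'$ satisfies $g(xx^{\mathrm T})=\langle A,B_x\rangle$ for all $x\in X$.*

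*Proof.* Replace $\mathcal K$ by its smallest face containing $\mathcal K\cap L$, and work in the span of that face. The face is a cone of the same type and of size at most $r$, and $L$ meets its interior. By conic duality, $g\circ\pi=\langle A_0,\cdot\rangle+a$ on $L$, with $A_0\in\mathcal K$ and $a\ge0$. Append $a$ to $A_0$, and append $1$ to a fixed preimage of $xx^{\mathrm T}$. □

*Two kernels.* We normalize Fourier transforms by $h(s)=\frac1{2\pi}\int\hat h(\theta)e^{i\theta s}\,d\theta$. Fix two real even Schwartz functions $\kappa$ and $\varphi$ such that:

(i) $0\le\hat\kappa\le1$, with $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$;

(ii) $\varphi\ge0$, $\int\varphi=1$, and $\hat\varphi=0$ outside $[-1,1]$.

For $\varphi$ one can take the normalized square of a real even Schwartz function whose transform is supported in $[-\frac12,\frac12]$. Note that $\int\kappa=1$ and
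$$|\kappa^{(j)}(s)|\le2^j\qquad(s\in\mathbb R,\ j\ge0).\tag{2.2}$$

*Random sequences.* The next lemma controls the high frequencies in the distribution of $b^{\mathrm T}x$.

**Lemma 2.3.** *Let $\theta\in\mathbb R$, and let $b_1,\dots,b_n$ be independent random variables with $|\mathbb E\,e^{2i\theta b_j}|\le1/n$ for all $j$. For any vectors $a_x$ $(x\in X)$ in a Euclidean space,*
$$\mathbb E\,\Big\|\sum_x a_xe^{i\theta b^{\mathrm T}x}\Big\|^2\le3\sum_x\|a_x\|^2.$$

*Proof.* If $x$ and $y$ differ in $h$ coordinates, then $|\mathbb E\,e^{i\theta b^{\mathrm T}(x-y)}|\le n^{-h}$. For fixed $x$, these bounds sum over $y$ to at most $(1+1/n)^n<3$. Expand the square and use $|\langle a_x,a_y\rangle|\le(\|a_x\|^2+\|a_y\|^2)/2$. □

## 3. Linear Formulations

By Lemma 2.1, a linear formulation writes every function $x\mapsto(b^{\mathrm T}x)^2$ as a non-negative combination of a few fixed distributions on $X$. Seen along the direction $b$, such a combination has a double zero at the origin. We show that a distribution whose largest atom is $\alpha$ can contribute to this double zero only with probability $n^{O(1)}\alpha$.

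Throughout this section, $b$ is uniform in $[-n,n]^n$. Since $|\mathbb E\,e^{2i\theta b_j}|\le1/(2n|\theta|)$, Lemma 2.3 applies whenever $|\theta|\ge1$. Set
$$\eta:=n^{-11},\qquad T:=\eta^{-4},\qquad\varphi_T(s):=T\varphi(Ts).$$
We detect the double zero with the test function
$$\psi(s):=\varphi_T(s-\eta)-T\varphi_T(s)-n^{-6}\eta^2.$$

### 3.1. A single distribution

We first show that a distribution with small atoms has many well-conditioned coordinates. We write $M_S$ for the principal submatrix of $M$ indexed by $S$.

**Lemma 3.1.** *Let $x$ be a random vector in $\{\pm1\}^n$ that takes each value with probability at most $\beta$, and let $M:=\mathbb E\,xx^{\mathrm T}$. There is a set $S\subseteq V$ with $2^{|S|}\ge1/(2\beta)$ and $M_S\succeq\frac1{2n^2}I$.*

*Proof.* Choose $S$ to maximize $(2n)^{|S|}\det M_S$, the empty determinant being $1$. Then $M_S$ is positive definite. For $i\in S$, maximality gives
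$$(M_S^{-1})_{ii}=\det M_{S\setminus\{i\}}/\det M_S\le2n.$$
So $M_S^{-1}$ has trace at most $2n^2$, which proves the second assertion.

For $j\notin S$, let $y_j$ be the orthogonal projection in $L^2$ of $x_j$ onto the span of the $x_i$, $i\in S$. Again by maximality,
$$\mathbb E(x_j-y_j)^2=\det M_{S\cup\{j\}}/\det M_S\le1/(2n).$$
With probability at least $\frac12$, we therefore have $|x_j-y_j|<1$ for all $j\notin S$. In that event $x_j$ is the sign of $y_j$, so $x$ is determined by its restriction to $S$. Thus $2^{|S|}\beta\ge\frac12$. □

**Proposition 3.2.** *Let $\nu$ be a probability distribution on $X$, and let $\alpha:=\max_x\nu(x)$. Then*
$$\Pr_b\Big[\sum_x\nu(x)\psi(b^{\mathrm T}x)>0\Big]=O(n^2T^6\alpha).$$

*Proof.* Consider the matrices
$$F(b,s):=\sum_x\nu(x)\kappa(b^{\mathrm T}x-s)\,xx^{\mathrm T},\qquad D(b,s):=\sum_x\nu(x)\varphi_T(b^{\mathrm T}x-s)\,xx^{\mathrm T}.$$
Each has a constant diagonal, which we denote by $f(b,s)$ and $d(b,s)$, respectively. Since $\varphi\ge0$, we have $|D_{ij}|\le d$. By (2.2), the entries of $F$ and their first three derivatives in $s$ are $O(1)$. Error terms for matrices are meant entrywise.

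*Step 1: $F$ and $D$ usually agree.* Put
$$R_{ij}(b):=\int_{1\le|\theta|\le T}\Big|\sum_x\nu(x)x_ix_je^{i\theta b^{\mathrm T}x}\Big|\,d\theta.$$
As $\sum_x\nu(x)^2\le\alpha$, Lemma 2.3 and the Cauchy–Schwarz inequality give $\mathbb E\,R_{ij}^2\le12T^2\alpha$. Call $b$ *regular* if $R_{ij}(b)\le T^{-2}$ for all $i,j$. The probability that $b$ is not regular is at most $12n^2T^6\alpha$.

The transform of $\varphi_T-\kappa$ is $\hat\varphi(\theta/T)-\hat\kappa(\theta)$. It is $O(T^{-2})$ for $|\theta|\le1$, is bounded by $2$ everywhere, and vanishes for $|\theta|>T$. By Fourier inversion, every regular $b$ satisfies
$$D(b,s)=F(b,s)+O(T^{-2})\qquad\text{for all }s\in\mathbb R.\tag{3.3}$$
Call $b$ *bad* if it is regular and $\sum_x\nu(x)\psi(b^{\mathrm T}x)>0$. The last condition reads
$$d(b,\eta)>T\,d(b,0)+n^{-6}\eta^2.\tag{3.4}$$
It remains to bound the probability that $b$ is bad.

*Step 2: a bad sequence is almost a critical point.* Set
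$$\Phi(b):=\sum_x\nu(x)\kappa(b^{\mathrm T}x).$$
Since $x_n=1$, we have $\partial\Phi/\partial b_i=-\partial_sF_{in}(b,0)$. The Hessian of $\Phi$ is $H(b):=\partial_s^2F(b,0)$.

Let $b$ be bad. By (3.3), $d(b,\eta)=O(1)$, so (3.4) gives $d(b,0)=O(\eta^4)$. Hence $F(b,0)=O(\eta^4)$.

Let $h$ be either of the functions $s\mapsto f(b,s)\pm F_{ij}(b,s)$. By (3.3), $h\ge-O(\eta^8)$ everywhere. Also $h(0)=O(\eta^4)$ and $h''=O(1)$. Evaluating $h$ at $\eta^2$ and $-\eta^2$ shows that $h'(0)=O(\eta^2)$. Therefore $\partial_sF(b,0)=O(\eta^2)$. In particular, for an absolute constant $C$,
$$|\partial\Phi/\partial b_i|\le C\eta^2\qquad(i\in V).\tag{3.5}$$
Taylor's formula now gives $F(b,\eta)=\frac12\eta^2H(b)+O(\eta^3)$. With (3.3), this yields
$$H(b)=2\eta^{-2}D(b,\eta)+O(\eta).\tag{3.6}$$

*Step 3: the Hessian is large in many directions.* We have $D(b,\eta)=d(b,\eta)M$, where $M$ is the second moment matrix of the probability distribution
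$$x\mapsto\nu(x)\varphi_T(b^{\mathrm T}x-\eta)/d(b,\eta).$$
By (3.4), its atoms are at most
$$\beta:=\|\varphi\|_\infty\,n^6\eta^{-2}T\alpha=O(T^2\alpha).$$
We shall prove that $b$ is bad with probability at most $4\beta$, which suffices. We may assume that $\beta\le\frac14$. Set $k:=\lfloor\log_2(1/(2\beta))\rfloor$. Then $k\ge1$, $2^{-k}\le4\beta$, and $k$ does not depend on $b$.

By Lemma 3.1, passing to a subset if necessary, there is a set $S$ of size $k$ with $M_S\succeq\frac1{2n^2}I$. From (3.4) and (3.6),
$$H(b)_S\succeq\big(n^{-8}-O(n\eta)\big)I\succeq\tfrac12n^{-8}I.\tag{3.7}$$

*Step 4: a volume estimate.* Fix $S$ of size $k$. Let $B_S$ be the set of all $b\in[-n,n]^n$ that satisfy (3.5) and $H(b)_S\succeq\frac12n^{-8}I$. Fix the coordinates outside $S$, and tile $[-n,n]^S$ by cubes of side $\eta$.

The third partial derivatives of $\Phi$ are at most $8$ in absolute value. Within one cube, $H_S$ therefore varies by at most $8n^2\eta=8n^{-9}$ in operator norm. If the cube meets $B_S$, then $H_S\succeq\frac14n^{-8}I$ throughout it. So any two points $b,b'$ of $B_S$ in this cube satisfy
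$$\tfrac14n^{-8}\|b-b'\|^2\le(b-b')^{\mathrm T}\big(\nabla\Phi(b)-\nabla\Phi(b')\big)\le2C\sqrt n\,\eta^2\|b-b'\|.$$
For large $n$, it follows that $\|b-b'\|\le8Cn^{-5/2}\eta\le\eta/(2n)$.

Thus $B_S$ occupies at most a fraction $(2n)^{-k}$ of each cube, and $\Pr[b\in B_S]\le(2n)^{-k}$. By (3.5) and (3.7), each bad $b$ lies in one of at most $n^k$ sets $B_S$. Hence $b$ is bad with probability at most $2^{-k}\le4\beta$. □

### 3.2. The lower bound

**Lemma 3.8.** *For large $n$ and every cut $x$, we have $\mathbb E\big[(b^{\mathrm T}x)^2\psi(b^{\mathrm T}x)\big]\ge\eta^2/(64n^2)$.*

*Proof.* The density $\rho$ of $b^{\mathrm T}x$ is the $n$-fold convolution of the uniform density on $[-n,n]$. It is even, non-increasing on $[0,\infty)$, at most $1/(2n)$, and supported in $[-n^2,n^2]$. Hence $1\le1/n+2n^2\rho(1)$, and $\rho\ge1/(4n^2)$ on $[-1,1]$.

Since $T\eta\to\infty$, at least half of the mass of $\varphi_T(s-\eta)$ lies in $[\eta/2,3\eta/2]$. So the first term of $\psi$ contributes at least $\eta^2/(32n^2)$. The second term subtracts at most $T\int s^2\varphi_T(s)\,ds=O(\eta^4)$. The third subtracts $n^{-6}\eta^2\cdot n^3/3$. Both losses are $o(\eta^2/n^2)$. □

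*Proof of Theorem 1.3.* Suppose that $P$ has a linear formulation of size $r$. Apply Lemma 2.1 to the functions $Y\mapsto b^{\mathrm T}Yb$. After normalizing, we obtain at most $r+1$ probability distributions $\nu_j$ on $X$, independent of $b$, and numbers $a_j(b)\ge0$ with
$$(b^{\mathrm T}x)^2=\sum_ja_j(b)\nu_j(x)\qquad(x\in X).$$
Let $\alpha_j$ be the largest atom of $\nu_j$. Since $(b^{\mathrm T}x)^2\le n^4$, we have $a_j(b)\le n^4/\alpha_j$. Also $\psi\le\|\varphi\|_\infty T$. Hence, for every $b$,
$$\sum_x(b^{\mathrm T}x)^2\psi(b^{\mathrm T}x)\le\sum_j\frac{n^4\|\varphi\|_\infty T}{\alpha_j}\ \mathbf 1\Big[\sum_x\nu_j(x)\psi(b^{\mathrm T}x)>0\Big].$$
Take expectations, using Lemma 3.8 on the left and Proposition 3.2 on the right. The factors $\alpha_j$ cancel, leaving
$$|X|\,\eta^2/(64n^2)=O(rn^6T^7).$$
This says that $|X|=O(rn^{338})$. □

## 4. Semidefinite Formulations

We prove a more general statement, in which only the dimension and the algebraic degree of the formulation appear.

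**Theorem 4.1.** *Let $m,\Delta\ge1$ be integers. Let $\Omega\subseteq\mathbb R^m$ be a convex set with non-empty interior, whose boundary lies in the zero set of a non-zero polynomial of degree at most $\Delta$. If an affine map $\pi$ satisfies $\mathrm{CUT}(X)\subseteq\pi(\Omega)\subseteq\mathcal G_n$, then*
$$|X|=O(n^{30}m^2\Delta^6).$$

The proof lifts the cuts to $\Omega$ and averages them over the level sets of a random integer sequence. The averages lie close to a rational curve of degree at most $n$. Between two consecutive levels, a gap inequality forces this curve out of $\Omega$, so the curve crosses the boundary many times.

*Proof.* Set $N:=|X|$. As before, we may assume that $n$ is large and $N\ge2$. Choose $z_x\in\Omega$ with $\pi(z_x)=xx^{\mathrm T}$, and let $Q$ be the convex hull of these points.

By John's theorem (see [6]), a convex body of dimension at most $m$ lies between an ellipsoid and its $m$-fold dilate about the same centre. So we can choose an origin and a Euclidean norm in the affine hull of $Q$ such that $Q$ contains the unit ball and $\|z_x\|\le m$. Put $\bar z_x:=(1,z_x)$, so that $\|\bar z_x\|\le2m$. The cone $\mathcal C$ generated by the $\bar z_x$ contains every $(\lambda,y)$ with $\|y\|\le\lambda$. Set
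$$K:=36n^3\Delta,\qquad\xi:=11Km/\sqrt N.$$

*Step 1: choice of a sequence.* Let $b$ be uniform in $\{1,\dots,2nK\}^n$, and put $u:=b/K$. For $1\le|\theta|\le\pi K/2$,
$$|\mathbb E\,e^{2i\theta u_j}|\le\frac1{2nK|\sin(\theta/K)|}\le\frac1n.$$
By Lemma 2.3, the expectation of the following integral is at most $\pi K\cdot2\sqrt3\,m/\sqrt N\le\xi$. We can therefore fix $b$ such that
$$\int_{1\le|\theta|\le\pi K/2}\Big\|\frac1N\sum_x\bar z_xe^{i\theta u^{\mathrm T}x}\Big\|\,d\theta\le\xi.\tag{4.2}$$
Define
$$Z(s):=\frac1N\sum_x\kappa(u^{\mathrm T}x-s)\,\bar z_x,$$
and let $p(s)$ be its first coordinate.

We have $\int p=1$ and $|u^{\mathrm T}x|\le2n^2$. For large $n$, the integral of $p$ over $[-3n^2,3n^2]$ is thus at least $\frac12$. So $p(s_0)\ge1/(12n^2)$ for some $|s_0|\le3n^2$. Moreover, $|p'|\le\|\kappa'\|_\infty\le\frac1{2\pi}\int_{-2}^2|\theta|\,d\theta<1$. Hence
$$p(s)\ge\frac1{24n^2}\quad\text{on}\quad J:=\Big[s_0-\frac1{24n^2},\ s_0+\frac1{24n^2}\Big].\tag{4.3}$$

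Let $\tilde Z$ be the Taylor polynomial of $Z$ of degree $n$ at $s_0$, plus the constant vector $(4\xi,0)$. By (2.2), the Taylor remainder on $J$ has norm at most $m2^{-n}\le\xi$. Thus
$$\|\tilde Z(s)-Z(s)-(4\xi,0)\|\le\xi\qquad(s\in J).\tag{4.4}$$
Write $\tilde Z=(\tilde p,\tilde y)$. Then $\tilde p>0$ on $J$, so the curve $\zeta(s):=\tilde y(s)/\tilde p(s)$ is defined there.

The interval $J$ contains at least $3n\Delta$ consecutive points of $\frac1K\mathbb Z$. Call such a point $s$ *even* or *odd* according to the parity of $Ks-\sum_jb_j$. Even and odd points alternate.

*Step 2: at even points the curve lies in $\Omega$.* Let $s$ be even. Then $K(u^{\mathrm T}x-s)$ is an even integer for every $x$, and hence
$$\frac1{2\pi}\int_{-\pi K/2}^{\pi K/2}e^{i\theta(u^{\mathrm T}x-s)}\,d\theta=\frac K2\,\mathbf 1[u^{\mathrm T}x=s].$$
Compare this with the Fourier inversion formula for $\kappa$. Since $\hat\kappa=1$ on $[-1,1]$, it follows from (4.2) that $Z(s)$ is within distance $\xi$ of
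$$W(s):=\frac K{2N}\sum_{x:\,u^{\mathrm T}x=s}\bar z_x\ \in\ \mathcal C.$$
By (4.4), $\tilde Z(s)-W(s)$ is within distance $2\xi$ of $(4\xi,0)$, so it also belongs to $\mathcal C$. Therefore $\tilde Z(s)\in\mathcal C$, and $\zeta(s)\in Q\subseteq\Omega$.

*Step 3: at odd points the curve violates a gap inequality.* Let $s$ be odd, and let $b'$ be obtained from $b$ by subtracting $Ks$ from its last entry. This integer sequence has an odd sum, so $\gamma(b')\ge1$. Consequently the affine function
$$g(z):=K^{-2}\big(b'^{\mathrm T}\pi(z)b'-1\big)$$
is non-negative on $\Omega$. Since $x_n=1$,
$$g(z_x)=(u^{\mathrm T}x-s)^2-K^{-2}\le36n^4.$$
Let $\bar g$ be the linear function with $\bar g(1,z)=g(z)$ for $z$ in the affine hull of $Q$. As $Q$ contains the unit ball, $\bar g$ has norm $O(n^4)$. Now
$$\bar g(Z(s))=\frac1N\sum_x(u^{\mathrm T}x-s)^2\kappa(u^{\mathrm T}x-s)-\frac{p(s)}{K^2}.$$
The transform of $v\mapsto v^2\kappa(v)$ is $-\hat\kappa''$, which is bounded and supported in $1\le|\theta|\le2$. So the first term is $O(\xi)$, by (4.2). Using (4.3) and (4.4), we obtain
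$$\bar g(\tilde Z(s))\le O(n^4\xi)-\frac1{24n^2K^2}.$$
Suppose that
$$\xi\le\frac{c_0}{n^6K^2},\tag{4.5}$$
where $c_0$ is a sufficiently small absolute constant. Then $g(\zeta(s))<0$, so $\zeta(s)$ lies outside the closure of $\Omega$.

*Step 4: counting crossings.* Continue to assume (4.5), and let $h$ be the given polynomial vanishing on the boundary of $\Omega$. Take an interior point $w$ of $\Omega$ and a small $\delta>0$, and put $\zeta_1:=(1-\delta)\zeta+\delta w$. This curve lies in the interior of $\Omega$ at all even points, and outside the closure of $\Omega$ at all odd points. Moving $w$ slightly, we may also assume that $h(\zeta_1(s_0))\ne0$.

Then $\tilde p(s)^\Delta h(\zeta_1(s))$ is a non-zero polynomial of degree at most $n\Delta$. It has a root strictly between any two consecutive points of $J\cap\frac1K\mathbb Z$. This gives at least $3n\Delta-1>n\Delta$ roots, a contradiction.

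So (4.5) fails. Hence $\sqrt N=O(n^6K^3m)=O(n^{15}\Delta^3m)$. □

*Proof of Theorem 1.4.* Let $P=\pi(\mathcal K\cap L)$ be a semidefinite formulation of size $r$. As in Lemma 2.1, we may suppose that $L$ contains a positive definite matrix. Regard $\Omega:=\mathcal K\cap L$ as a subset of $L$. Its dimension is at most $r^2$. Its boundary lies in the zero set of the determinant, which is a non-zero polynomial of degree at most $r$ on $L$. Theorem 4.1 gives $|X|=O(n^{30}r^{10})$. □

## 5. Approximating the Gap Inequalities

We begin with an exact semidefinite description of $\mathcal G_k$; compare the finite separation procedure of [3]. Call $U\subseteq\{\pm1\}^k$ a *threshold set* if $U=\{x\mid b^{\mathrm T}x>0\}$ for some $b\in\mathbb R^k$ with $\gamma(b)>0$. Threshold sets correspond to the regions cut out by $2^{k-1}$ hyperplanes in $\mathbb R^k$, so there are at most $2^{k^2}$ of them.

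**Lemma 5.1.** *A symmetric $k\times k$ matrix $Y$ with unit diagonal belongs to $\mathcal G_k$ if and only if, for every threshold set $U$, there is a vector $v\in\mathrm{Conv}(U)$ with $Y\succeq vv^{\mathrm T}$.*

*Proof.* Suppose that the condition holds. Then $Y\succeq0$, which settles the sequences with gap $0$. If $\gamma(b)>0$, take the threshold set defined by $b$. Its vector $v$ satisfies $b^{\mathrm T}v\ge\gamma(b)$, so $b^{\mathrm T}Yb\ge\gamma(b)^2$.

Conversely, let $Y\in\mathcal G_k$. The set $\{v\mid Y\succeq vv^{\mathrm T}\}$ is a compact, possibly degenerate, ellipsoid with support function $b\mapsto(b^{\mathrm T}Yb)^{1/2}$. If it misses $\mathrm{Conv}(U)$, then some $b$ satisfies
$$\min_{x\in U}b^{\mathrm T}x>(b^{\mathrm T}Yb)^{1/2}.$$
The left side is positive, and $U$ contains one vector from each pair $\pm x$. So the left side equals $\gamma(b)$, contradicting (1.2). □

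Let $\mathcal G_{n,k}$ be the set of matrices in $\mathcal T_n$ all of whose $k\times k$ principal submatrices belong to $\mathcal G_k$. It is convex and contains $\mathcal G_n$. The next proof splits a sequence into its large and small entries, as in approximation schemes for the knapsack problem.

**Proposition 5.2.** *The set $\mathcal G_{n,k}$ implies the gap inequalities within $1/(k+1)$.*

*Proof.* The case $k=n$ is clear, so let $k<n$. Take $Y\in\mathcal G_{n,k}$ and put $Y':=(kY+I)/(k+1)$. Then $Y'\in\mathcal G_{n,k}$, and $\|a\|_{Y'}:=(a^{\mathrm T}Y'a)^{1/2}$ is a seminorm bounded by the $\ell_1$-norm. Let $b\in\mathbb R^n$, ordered so that $|b_1|\ge\dots\ge|b_n|$.

If $\gamma(b)\le|b_{k+1}|$, then
$$b^{\mathrm T}Y'b\ge\|b\|^2/(k+1)\ge b_{k+1}^2\ge\gamma(b)^2.$$

Otherwise, write $b=a+a'$, where $a$ consists of the first $k$ entries and $a'$ of the others. Choose signs for which the signed sum of $b$ is $\gamma(a)+\|a'\|_1$. Reverse the signs of the last $n-k$ entries one at a time. Each step lowers the sum by less than $2\gamma(b)$, and no signed sum lies in $(-\gamma(b),\gamma(b))$. So the sum stays at least $\gamma(b)$, and at the end we have $\gamma(a)-\|a'\|_1\ge\gamma(b)$. Therefore
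$$\|b\|_{Y'}\ge\|a\|_{Y'}-\|a'\|_1\ge\gamma(a)-\|a'\|_1\ge\gamma(b).\qquad\square$$

For the lower bound we quote two results.

(a) (Grigoriev [5], Laurent [10].) For odd $m\ge3$, there is a linear functional on the real functions on $\{\pm1\}^m$ that maps $1$ to $1$, maps $(x_1+\dots+x_m)^2$ to $0$, and is non-negative on squares of polynomials of degree at most $(m-1)/2$.

(b) (Lee, Raghavendra and Steurer [12].) Let $f\ge0$ be a function on $\{\pm1\}^m$ that is not a sum of squares of polynomials of degree at most $e$. Let $n\ge2m$. Suppose that $f(x_S)=\langle A_S,B_x\rangle$ for all $m$-subsets $S\subseteq V$ and all $x\in\{\pm1\}^n$, with positive semidefinite matrices $A_S,B_x$. Then these matrices have order at least $c_f(n/\log n)^{e/2}$, where $c_f>0$ depends only on $f$.

*Proof of Theorem 1.6.* (i) Take $\mathcal G_{n,k}$ and apply Proposition 5.2. By Lemma 5.1, this set is described by $Y\succeq0$ and, for each $k$-subset $S$ and each threshold set $U$, a condition
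$$\begin{pmatrix}1&v^{\mathrm T}\\v&Y_S\end{pmatrix}\succeq0\quad\text{for some }v\in\mathrm{Conv}(U).$$
The total size is at most $n+\binom nk2^{k^2}(k+1+2^{k-1})$.

(ii) Let $m$ be the odd member of $\{k-1,k\}$. The incidence vector $b$ of an $m$-subset has gap $1$. Every $Y\in P$ therefore satisfies $k\,b^{\mathrm T}Yb+m\ge k+1$, and so $b^{\mathrm T}Yb\ge1/k$. By Lemma 2.1, a formulation of size $r$ gives a factorization of order $r+1$, as in (b), for the even function
$$f(x):=(x_1+\dots+x_m)^2-1/k.$$
By (a), we may apply (b) with $e=(m-1)/2\ge(k-2)/2$. □

**Corollary 5.3.** *For non-negative rational weights $w_{ij}$ and every fixed $\varepsilon>0$, the value*
$$\max\Big\{\sum_{i<j}w_{ij}\frac{1-Y_{ij}}2\ \Big|\ Y\in\mathcal G_n\Big\}$$
*can be computed within a factor $1+\varepsilon$ in polynomial time.*

*Proof.* The objective is non-negative at $I$. By Proposition 5.2, its maxima over $\mathcal G_n$ and $\mathcal G_{n,k}$ differ by a factor of at most $1+1/k$, and they coincide if $k=n$. Take $k:=\min(n,\lceil2/\varepsilon\rceil)$.

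To separate over $\mathcal G_{n,k}$, first test whether $Y\succeq0$. Then, for each $S$ and $U$, minimize $b^{\mathrm T}Y_Sb$ subject to $b^{\mathrm T}x\ge1$ for all $x\in U$. A gap inequality supported on $S$ is violated exactly when one of these minima is less than $1$. For bounded $k$, there are polynomially many such convex quadratic programs. Since $\mathrm{CUT}_n\subseteq\mathcal G_{n,k}\subseteq\mathcal T_n$, the ellipsoid method [6] then optimizes over $\mathcal G_{n,k}$ to the required precision in polynomial time. □

## 6. Some Families of Cuts

We end with three applications of Theorem 1.3. In each case, Theorem 1.4 gives a corresponding semidefinite bound.

**Example 6.1.** Let $b\in\mathbb Z^n$ take the distinct values $a_1,\dots,a_k$ with multiplicities $m_1,\dots,m_k$. As in [11], its *root patterns* are the integer vectors $r$ with $0\le r_h\le m_h$ and $\sum_ha_h(2r_h-m_h)=\gamma(b)$. The face of $\mathrm{CUT}_n$ defined by (1.2) has
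$$\sum_r\prod_{h=1}^k\binom{m_h}{r_h}$$
vertices if $\gamma(b)>0$, and half as many if $\gamma(b)=0$. This sum is therefore also the extension complexity of the face, up to a factor $n^{O(1)}$.

**Example 6.2.** Let $\mathcal F\subseteq\{0,1\}^d$. Optimizing a quadratic function over $\mathcal F$ amounts to linear optimization over $\mathrm{Conv}\{yy^{\mathrm T}\mid y\in\mathcal F\}$. The substitution $x=(1-2y_1,\dots,1-2y_d,1)$ identifies this polytope affinely with some $\mathrm{CUT}(X)$. Its extension complexity is thus $|\mathcal F|$, up to a factor polynomial in $d$. Up to factors $q^{O(1)}$, we obtain:

(a) $q!$ for the quadratic assignment polytope of order $q$;

(b) $q^{q-2}$ for the quadratic spanning tree polytope of $K_q$;

(c) $\binom qk$ for quadratic programming over the $k$-subsets of a $q$-set, where the exponent in the lost factor does not depend on $k$.

**Example 6.3.** Let $X$ be the set of all cuts. Every polytope between $\mathrm{CUT}_n$ and $\mathcal T_n$ then has extension complexity at least $2^n/n^{O(1)}$.

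Two questions are not settled here. A conjecture of Vandaele *et al.* [15] would imply that the extension complexity of $\mathrm{CUT}_n$ is exactly $2^{n-1}$, whereas our argument loses a polynomial factor. We also have not determined the best exponent that can replace $1/10$ in Theorem 1.4 for all sets $X$.
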